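# How Well Can a Jump Detector Score? Minimax Rates for the Kang–Qiu Performance Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Qiu (2014) rank jump detectors for blurred surfaces by a measure $d_{KQ}$, a version of the average Hausdorff distance. We ask how small this measure can be made. We consider piecewise Lipschitz surfaces whose jump curves are regular, avoid the image border and have jump sizes bounded below. The noise is sub-Gaussian. The point spread function may vary arbitrarily with location, and its extent is bounded by a known, small, slowly varying function $\rho$. We determine the local minimax risk at every such surface, up to constants and an additive term $\sqrt{\log n}/n$ on an $n\times n$ grid. For a jump set $S$, it is the smallest $\delta\ge 1/n$ with
$$n^2\delta^4\,\mathrm{length}\{s\in S:\rho(s)\le\delta\}\ \ge\ \Big(\int_S\rho^{2/3}\Big)^3 .$$
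The score can therefore tend to zero when the curves are not identifiable. If a fixed blurring extent vanishes on $S$ only at finitely many points, and does so linearly, the rate is $n^{-2/5}$. We also find the rates under a cap on the number of detected points and under the balanced average Hausdorff distance; neither removes the effect. Finally, we propose a modified measure whose rate is the average blurring extent.

**Key Words:** Average Hausdorff distance; Chamfer distance; Edge detection; Jump location curves; Local minimax risk; Spatially varying blur.

## 1 Introduction

Jump detectors are compared and tuned through a number that measures how far the detected points are from the true jump location curves. The Hausdorff distance serves this purpose poorly, because one stray point can determine it. In their study of blurred regression surfaces, Kang and Qiu (2014) replaced its two maxima by averages. They used the resulting measure $d_{KQ}$ to rank four detectors and to select bandwidths. Since $d_{KQ}$ is not a metric, they stated their theory in the Hausdorff distance. This leaves two questions. What is the best value of $d_{KQ}$ that a detector can guarantee? Does a detector that attains it locate the curves well?

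The existing optimality theory concerns other losses. Korostelev and Tsybakov (1993) treat the Hausdorff and symmetric-difference distances, and Henneuse (2024) gives Hausdorff rates for general unblurred jump sets. Goldenshluger and Zeevi (2006) recover convex boundaries under a known point spread function (psf). For an unknown, location-dependent psf of extent $\rho_n$, Theorem 3.1 of Kang and Qiu (2014) gives a Hausdorff error $O(h_n)$ away from the border and from singular points. Its conditions force $\rho_n+n^{-1/4}=o(h_n)$.

Averaged nearest-neighbor distances are also widely used in image analysis (Dubuisson and Jain 1994), where weaknesses have been found empirically. Achlioptas *et al.* (2018) observed that a generated point cloud can get a good Chamfer score by overpopulating safe locations and placing a few points elsewhere. Aydin *et al.* (2020) found that adding errors to a segmentation can lower its average Hausdorff distance, and proposed a balanced version. We know of no minimax theory for these losses in jump detection.

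This paper supplies one. It shows that a correctly tuned form of the hedging seen by Achlioptas *et al.* is optimal. The rate can be understood as follows. Where the blurring extent is $\rho$, the curve is known only to lie in a band of width about $\rho$. A net of spacing $w$ over the band comes within $w$ of the curve, and its points have total distance about $\rho^2/w^2$ from the curve per unit length. For average spacing $\delta$, this cost is least when $w$ is proportional to $\rho^{2/3}$, and it is then $(\int_S\rho^{2/3})^3/\delta^2$. The measure divides this cost by the number of detected points. That number can be inflated by flagging all pixels near the sharp part of the curve. We prove that no detector improves on this scheme by more than a constant factor and a term of order $\sqrt{\log n}/n$.

Section 2 describes the detector and two alternative measures. Section 3 states the assumptions and results, Section 4 works out examples, and Section 5 concludes. All proofs are in the Supplementary Materials at the end.

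## 2 Proposed Jump Detector and Performance Measures

### 2.1 The model and the measure $d_{KQ}$

Let $\Omega=[0,1]^2$ and $n\ge2$. At the design points $z_{ij}=(i/n,j/n)$, $1\le i,j\le n$, we observe
$$Z_{ij}=G\{f\}(z_{ij})+\varepsilon_{ij},\qquad G\{f\}(z)=\int f(z-v)\,g(dv;z).\tag{1}$$
Write $B(z,t)$ for a closed disc, $d(z,A)$ for the Euclidean distance from a point to a set, and $\ell$ for length (one-dimensional Hausdorff measure). The class $\mathcal G(\rho)$ consists of all psfs for which $g(\cdot\,;z)$ is a probability distribution with mean zero supported in $B(0,\rho(z))$.

A *detector* is any rule that returns a nonempty set of design points. For such a set $T$, the true jump set $S$, and a fixed $\omega\in(0,1)$,
$$d_{KQ}(T,S)=\frac{\omega}{|T|}\sum_{z\in T}d(z,S)+\frac{1-\omega}{\ell(S)}\int_S d(s,T)\,d\ell(s).\tag{2}$$
Kang and Qiu compute the second average over a pixelated copy of $S$; we use its continuous form.

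### 2.2 A detector that combines a net with a dense part

The detector uses $\rho$, the constants $M\ge2$ and $\sigma$ of Section 3, and a cap $N$ on the number of detected points. The choice $N=n^2$ imposes no cap. Put
$$\eta=1/(160M^3),\qquad \tau=C_0\sqrt{\log n}/n\ \ge\ 1/n,$$
where $C_0$ is a large constant depending on $M$ and $\sigma$. For a design point $z$, let $\bar Z(z)$ be the mean of the observations in $B(z,\tau)$.

For each $\delta\in\{\tau,2\tau,4\tau,\dots\}$ with $\delta\le\eta$, set $b(z)=\rho(z)+\delta$ and proceed as follows.

1. **Band.** Let $P_\delta$ be the set of design points $z$ for which the range of $\bar Z$ over the design points in $B(z,4Mb(z))$ is at least $1/(2M)$.
2. **Centers.** Scan $P_\delta$ in any order. Keep a point unless it lies in $B(z_k,b(z_k))$ for a point $z_k$ kept earlier. Write $b_k=b(z_k)$ and $J=\sum_k b_k^{5/3}$.
3. **Net.** Let $w_k=\delta b_k^{2/3}/J$. For each $k$, take the design points of the lattice $z_k+(\lceil nw_k\rceil/n)\mathbb Z^2$ that lie in $z_k+[-2b_k,2b_k]^2$. Call their union $Q_\delta$.
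4. **Dense part.** Let $D_\delta$ be the set of design points in those discs $B(z_k,b_k/4)$ that have $b_k\le3\delta$. Form $T_\delta$ by adding any $\lceil (J/\delta)^3\rceil$ points of $D_\delta$ to $Q_\delta$.

Call $\delta$ *admissible* if $P_\delta\ne\emptyset$, $|D_\delta|\ge (J/\delta)^3$ and $|T_\delta|\le N$. The detector $\widehat S_n$ is $T_\delta$ for the smallest admissible $\delta$. If there is none, it is a single design point.

Step 1 is a standard local-contrast test (cf. Henneuse 2024). The allocation in Step 3 is of the kind familiar in quantization theory (Graf and Luschgy 2000).

### 2.3 Two alternative measures

The balanced distance of Aydin *et al.* (2020) divides both sums by the number of true pixels. Accordingly, let $d_B$ be (2) with the denominator $|T|$ replaced by $n\ell(S)$.

We propose to change the second term instead. For $\kappa\ge3$, define
$$e_\kappa(s,T)=\inf\{t>0:\ |T\cap B(s,t)|\ge t|T|/\kappa\},$$
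and let $d_\kappa$ be (2) with $d(s,T)$ replaced by $e_\kappa(s,T)$. A true jump point is now found at distance $t$ only if a share of the output proportional to $t$ lies that close. This borrows from the distance to a measure of Chazal *et al.* (2011), in which the required share is fixed.

Clearly $d_\kappa\ge d_{KQ}$. Call $T$ *$\kappa$-even* if $|T\cap B(z,t)|\ge 2t|T|/\kappa$ for all $z\in T$ and $t\le\sqrt2$. For example, a union of connected pixel curves, with $O(n)$ pixels in all and diameters bounded below, is $\kappa$-even for a fixed $\kappa$. Applying the definition at the point of $T$ nearest to $s$ gives $e_\kappa(s,T)\le 2d(s,T)$. Hence
$$d_\kappa(T,S)\le 2d_{KQ}(T,S)\quad\text{when }T\text{ is }\kappa\text{-even}.\tag{3}$$

The new measure also behaves well in the two test cases that motivated $d_{KQ}$. For a correct pixel line with one outlier, it differs from $d_{KQ}$ by at most $1/n$. For a shifted pixel line, (3) applies.

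## 3 Statistical Properties

Let $\mathcal F(M)$ be the class of bounded Borel functions $f$ on $\mathbb R^2$ with a nonempty compact jump set $S\subset[1/M,1-1/M]^2$ satisfying the following conditions.

- **(A1)** For $s\in S$, we have $\ell(S\cap B(s,t))\le Mt$ for all $t>0$, and $\ell(S\cap B(s,t))\ge t/M$ for $t\le1$.
- **(A2)** $f$ is locally $M$-Lipschitz outside $S$.
- **(A3)** For $s\in S$ and $t\le 1$, the disc $B(s,t)$ contains two discs of radius $t/M$ such that the infimum of $f$ on one exceeds its supremum on the other by at least $1/M$.

These conditions allow several curves, corners and crossings. We also assume the following throughout.

- **(B)** The function $\rho:\mathbb R^2\to[0,\eta]$ is $\eta$-Lipschitz. It may depend on $n$.
- **(C)** The errors are i.i.d., with $Ee^{\lambda\varepsilon_{11}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

The positive constants $c$ and $C$ depend only on $M$, $\sigma$ and $\omega$, and may change from line to line. The symbol $\asymp$ means equality up to such constants. Define
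$$I=\int_S\rho^{2/3}\,d\ell,\qquad F(\delta)=\ell\{s\in S:\rho(s)\le\delta\},$$
$$\delta_n(S)=\min\{\delta\ge 1/n:\ n^2\delta^4F(\delta)\ge I^3\},\qquad \Delta(S)=\delta_n(S)+\frac{I}{N^{1/3}}+\frac1N .\tag{4}$$

**Theorem 3.1.** *Assume (B) and (C), and let $1\le N\le n^2$. The detector $\widehat S_n$ has at most $N$ points. For all $f\in\mathcal F(M)$ and $g\in\mathcal G(\rho)$,*
$$E\,d_{KQ}(\widehat S_n,S)\le C\{\Delta(S)+\tau\}.$$

The matching lower bound holds at every individual surface.

**Theorem 3.2.** *Assume (B), and let $f\in\mathcal F(M)$. There are a psf $g\in\mathcal G(\rho)$ and surfaces $f_u\in\mathcal F(2M)$, indexed by $u\in B(0,1/20)$, with the following properties.*

*(a) We have $f_0=f$ and $G\{f_u\}=G\{f\}$. The jump sets $S_u$ lie within Hausdorff distance $\max_S\rho$ of $S$ and satisfy $\Delta(S_u)\asymp\Delta(S)$.*

*(b) For any error distribution, every detector $\widehat S$ with at most $N$ points satisfies*
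$$\sup_u E_{f_u,g}\,d_{KQ}(\widehat S,S_u)\ge c\,\Delta(S).$$

*Where $\rho(z)>0$, the psf is symmetric about both axes and has a density bounded by $2/(\pi\rho(z)^2)$.*

If (B) holds with $2M$ in place of $M$, then Theorem 3.1 applies to all the $f_u$. In this sense $\Delta(S)$ is the local minimax risk at $f$, up to the term $\tau$.

By (4), $\delta_n(S)\ge cn^{-1/2}I^{3/4}$. Two consequences follow. First, $\Delta(S)\asymp\delta_n(S)$ when $N=n^2$. Second, $\tau$ can be dropped when $I^{3/2}\ge(\log n)/n$, that is, when the typical blur along $S$ spans at least about $\log n$ pixels.

The next theorem gives the rates for the two alternative measures.

**Theorem 3.3.** *Assume (B) and (C). The upper bounds below hold for all $f\in\mathcal F(M)$ and $g\in\mathcal G(\rho)$. The lower bounds hold for every detector, for the supremum of its risk over the family in Theorem 3.2.*

*(a) Under $d_B$, some detector has risk at most $C(In^{-1/3}+\tau)$. The lower bound is $c(In^{-1/3}+1/n)$.*

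*(b) Under $d_\kappa$ with $\kappa\ge\kappa_0(M)$, some detector has risk at most $C(\int_S\rho\,d\ell+\tau)$. The lower bound is $(c/\kappa)\int_S\rho\,d\ell$ for every $\kappa\ge3$. By (3), this lower bound also holds under $d_{KQ}$ for detectors whose output is always $\kappa$-even.*

Thus, when $\delta_n(S)+\tau$ is much smaller than $\int_S\rho\,d\ell$, a detector that returns pixel curves cannot be optimal under $d_{KQ}$. The last result shows that a good score does not even require reading most of the data.

**Theorem 3.4.** *Assume (C), and let $\rho\equiv\rho_0\le\eta$. Let $W\subset\Omega$ be a disc. There is a detector that uses only the observations in $W$ and satisfies*
$$E\,d_{KQ}(\widehat S,S)\le C(\rho_0+n^{-1/2})$$
*for all $g\in\mathcal G(\rho)$ and all $f\in\mathcal F(M)$ whose jump set meets the concentric disc of half the radius of $W$. Here $C$ also depends on that radius.*

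For the bandwidths allowed by Kang and Qiu (2014), this bound is $o(h_n)$. It is of smaller order than their guarantee for detectors that use the whole image.

## 4 Examples

Fix $S$ and let $\rho=\rho_0\psi$, where $\psi$ is a fixed bounded Lipschitz profile and $\rho_0$ is small enough for (B). Let $r=n\rho_0$ be the blurring extent in pixels, and suppose that $r\ge\log n$. In this section the constants may also depend on $S$ and $\psi$.

In each of the following cases, $I\asymp\rho_0^{2/3}$ and $\int_S\rho\,d\ell\asymp\rho_0$.

- *Uniform blur.* Here $\psi\equiv1$, so $F(\delta)=0$ for $\delta<\rho_0$.
- *A sharp arc.* The profile vanishes on a part of $S$ of positive length, but not on all of $S$. Then $F(\delta)\asymp1$. This resembles Kang and Qiu's photograph with a sharp pen and a blurred face.
- *Isolated sharp points.* On $S$, the profile is comparable to the $\alpha$-th power of the distance to a nonempty finite subset of $S$, where $\alpha\ge1$. Then $F(\delta)\asymp(\delta/\rho_0)^{1/\alpha}$ for $\delta\le\rho_0$.

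Substitution in Theorems 3.1–3.3 gives Table 1.

**Table 1:** Local minimax rates, with $r=n\rho_0\ge\log n$.

| Blur | $d_{KQ}$ | $d_{KQ}$ with $N\asymp n$ | $d_B$ | $d_\kappa$, fixed $\kappa\ge\kappa_0$ |
|---|---|---|---|---|
| Uniform | $\rho_0$ | $\rho_0$ | $\rho_0r^{-1/3}$ | $\rho_0$ |
| A sharp arc | $\rho_0r^{-1/2}$ | $\rho_0r^{-1/3}$ | $\rho_0r^{-1/3}$ | $\rho_0$ |
| Isolated sharp points | $\rho_0r^{-2\alpha/(4\alpha+1)}$ | $\rho_0r^{-1/3}$ | $\rho_0r^{-1/3}$ | $\rho_0$ |

In all three rows the data leave the curve undetermined by an average distance of order $\rho_0$ (Lemma 3 below). Only the last column reports this in every row. Capping the output at about the number of true jump pixels weakens the effect but does not remove it. The balanced distance shows the effect even under uniform blur, where $d_{KQ}$ does not.

For a concrete case, take the circular jump curve of Kang and Qiu's first example. Let the blurring extent grow linearly, as it does in their second example, with $\rho(x,y)=\rho_0|y-1/2|$ on $\Omega$ and $\rho_0$ small and fixed. The circle is in focus at only two points, and it is not identifiable at any sample size. Nevertheless the local minimax risk under $d_{KQ}$ is of exact order $n^{-2/5}$.

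## 5 Conclusions

We have found the best attainable value of $d_{KQ}$ at each regular surface, up to constants and a term of order $\sqrt{\log n}/n$. Under uneven blur, this value can be polynomially smaller than the accuracy with which the curves can be located.

The results suggest three guidelines. (i) A small $d_{KQ}$ should be read together with the spatial distribution of the detected points. (ii) Neither capping the output at the size of the true curve nor balancing the denominators is a sufficient safeguard. (iii) The measure $d_\kappa$ is within a factor of two of $d_{KQ}$ on $\kappa$-even outputs, and its minimax rate reflects the uncertainty about the curves.

The analysis has limits. Our detector needs the bound $\rho$. Curves that reach the border, and jumps that fade to zero, are not covered. The lower bounds use the freedom of the psf to vary with location, so faster rates may be possible for psfs of a prescribed shape.

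## Supplementary Materials

### S.1 Preliminaries

By (A1), $1/M\le\ell(S)\le2M$, and
$$\ell(S\cap B(z,t))\le2Mt\quad\text{for all }z\in\mathbb R^2,\ t>0.\tag{5}$$

If $\tau>\eta$, a single design point satisfies all the upper bounds. When proving them we therefore assume $\tau\le\eta$.

Each $\bar Z(z)$ averages at least $cn^2\tau^2$ observations. Let $\mathcal E$ be the event that the noise part of every $\bar Z(z)$ is at most $1/(8M)$ in absolute value. By (C) and a union bound, $P(\mathcal E^c)\le n^{-2}$ when $C_0$ is large. All three losses are at most $Cn$, so $\mathcal E^c$ contributes at most $C/n$ to any risk.

Fix any $\delta\in[\tau,\eta]$. The function $b=\rho+\delta$ is $\eta$-Lipschitz with values in $[1/n,2\eta]$. Thus
$$|z'-z|\le10Mb(z)\quad\Longrightarrow\quad 0.9\,b(z)\le b(z')\le1.1\,b(z).\tag{6}$$

**Lemma 1.** *On $\mathcal E$, every design point with $d(z,S)\le b(z)$ belongs to $P_\delta$. Every $z\in P_\delta$ satisfies $d(z,S)\le5Mb(z)$.*

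*Proof.* Write $b=b(z)$, and let $z'\in B(z,4Mb)$ be a design point. By (6) and $\tau\le\delta$, the noise-free part of $\bar Z(z')$ is an average of values of $f$ in $B(z',1.1b)$.

Suppose that $|z-s|\le b$ for some $s\in S$. Apply (A3) at $s$ with $t=3Mb$. This gives two discs of radius $3b$ inside $B(z,4Mb)\cap\Omega$. Choose a design point within $1/n\le b$ of each center. The values of $\bar Z$ at these two points differ by at least $1/M-2/(8M)$. Hence $z\in P_\delta$.

Suppose instead that $d(z,S)>5Mb$. By (A2), $f$ varies by at most $10M^2b\le1/(8M)$ on $B(z,5Mb)$. The range in Step 1 is then at most $3/(8M)$, so $z\notin P_\delta$. ∎

**Lemma 2.** *On $\mathcal E$, the discs $B(z_k,b_k/4)$ are disjoint and the discs $B(z_k,2b_k)$ cover $S$. Moreover,*
$$\sum_kb_k\asymp1,\qquad \sum_kb_k^2\le C\int_Sb\,d\ell,\qquad c\,\delta^{2/3}\le J\le C(I+\delta^{2/3}),\tag{7}$$
$$\int_Sd(s,Q_\delta)\,d\ell\le C\delta,\qquad \sum_{z\in Q_\delta}d(z,S)\le \frac{CJ^3}{\delta^2},\qquad |Q_\delta|\le \frac{CJ^3}{\delta^3}.\tag{8}$$

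*Proof.* If $z_k$ was kept before $z_l$, then $|z_k-z_l|>b_k$ and $b_l\le b_k+\eta|z_k-z_l|$. This gives disjointness. Each $s\in S$ is within $1/n$ of a design point, which lies in $P_\delta$ by Lemma 1 and hence in some $B(z_k,b_k)$. This gives the covering. With (5), the covering implies $\sum_kb_k\ge c$.

By Lemma 1 and (A1), the disc $B(z_k,6Mb_k)$ contains a part of $S$ of length at least $b_k/M$. On this disc $b\asymp b_k$, by (6). No point belongs to more than $C$ of these discs, since those containing it have comparable radii and the discs $B(z_k,b_k/4)$ are disjoint. Therefore
$$\sum_kb_k^{1+q}\le C\int_Sb^q\,d\ell\qquad\text{for }q=0,\ 2/3,\ 1.$$
Together with $b_k\ge\delta$, this proves (7).

The squares in Step 3 lie within $7Mb_k<1/M$ of $S$, so they lie inside $\Omega$. Each point of the $k$th square is within $\sqrt2(w_k+1/n)$ of $Q_\delta$. Since $\sum_kb_kw_k=\delta$, the covering and (5) give the first bound in (8).

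The $k$th square contributes at most $(1+4b_k/w_k)^2$ points, each within $Cb_k$ of $S$. Using (7),
$$\sum_kb_k\Big(1+\frac{4b_k}{w_k}\Big)^2\le C+C\,\frac{J^2}{\delta^2}\sum_kb_k^{5/3}\le\frac{CJ^3}{\delta^2}.$$
This gives the second bound in (8). It also gives the third, because $b_k\ge\delta$. ∎

### S.2 Proof of Theorem 3.1

Work on $\mathcal E$, and let $\delta$ be admissible. Every point of $D_\delta$ is within $C\delta$ of $S$ by Lemma 1, and $|T_\delta|\ge(J/\delta)^3$. Hence (8) gives
$$d_{KQ}(T_\delta,S)\le C\delta+\frac{CJ^3/\delta^2}{(J/\delta)^3}\le C\delta.\tag{9}$$

We claim that every grid value $\delta\ge A\Delta(S)$ is admissible when $A$ is a large constant. The set $P_\delta$ is nonempty by Lemma 1.

By (6), a disc $B(z_k,2b_k)$ that meets $\{s\in S:\rho(s)\le\delta\}$ has $b_k\le3\delta$. By the covering and (5), there are at least $F(\delta)/(12M\delta)$ such indices. The corresponding discs $B(z_k,b_k/4)$ are disjoint, and each contains at least $cn^2\delta^2$ design points. Thus
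$$\delta^3|D_\delta|\ge c\,n^2\delta^4F(\delta).$$
There are two cases.

- If $I\ge\delta^{2/3}\ell(S)/2$, then $J\le CI$ by (7), while $n^2\delta^4F(\delta)\ge A^4I^3$ by (4).
- Otherwise Markov's inequality gives $F(\delta)\ge\ell(S)/2$. Then $J^3\le C\delta^2$, while $n^2\delta^4F(\delta)\ge cA^2\delta^2$ because $n\delta\ge A$.

In both cases $|D_\delta|\ge(J/\delta)^3$ for large $A$. Finally, (7) and (8) give
$$|T_\delta|\le C(J/\delta)^3\le C\big(I^3/\delta^3+1/\delta\big)\le CN/A\le N.$$
This proves the claim.

If $A\{\Delta(S)+\tau\}\le\eta/2$, the smallest admissible value is at most $2A\{\Delta(S)+\tau\}$, and (9) completes the proof. Otherwise the theorem follows from $d_{KQ}\le\sqrt2$. ∎

### S.3 Proof of Theorem 3.2

**The surfaces.** Put $\gamma=1/(400M^2)$ and $V=\{z:d(z,S)<\gamma\rho(z)\}$. For $|u|\le1/20$, define
$$\Phi_u(z)=z+u\,\big(\gamma\rho(z)-d(z,S)\big)_+ .$$
The perturbation is $0.1$-Lipschitz. Hence $\Phi_u$ is a bijection of $\mathbb R^2$ that multiplies distances, and therefore lengths, by factors in $[0.9,1.1]$. It fixes every point outside $V$.

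Set $f_u=f\circ\Phi_u^{-1}$. Then $f_u=f$ outside $V$, and the jump set of $f_u$ is
$$S_u=\Phi_u(S)=\{s+\gamma\rho(s)u:\ s\in S\}.$$
The distortion changes the constants in (A1)–(A3) by a factor of at most $1.1/0.9$, and points move by less than $1/(2M)$. So $f_u\in\mathcal F(2M)$.

For $s\in S$ we have $\rho(s)/2\le\rho(\Phi_u(s))\le2\rho(s)$. The quantities $I_u$ and $F_u$ belonging to $S_u$ therefore satisfy $I_u\asymp I$ and $0.9F(\delta/2)\le F_u(\delta)\le1.1F(2\delta)$. By (4), $\Delta(S_u)\asymp\Delta(S)$.

**The psf.** If $\rho(z)=0$, then $z\notin V$, and $g(\cdot\,;z)$ is the point mass at zero.

Otherwise put $t=\rho(z)$ and $a=2\gamma t$. Each $p\in V\cap B(z,t)$ is within $a$ of $S$, so $\ell(S\cap B(p,2a))\ge a/M$. Integrating over $p$ and using (5),
$$\frac aM\,\mathrm{area}\big(V\cap B(z,t)\big)\le4\pi a^2\,\ell\big(S\cap B(z,3t)\big)\le24\pi Ma^2t .$$
The area is thus at most $48\pi M^2\gamma t^2\le\pi t^2/8$.

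Let $g(\cdot\,;z)$ be uniform on the set of $v=(v_1,v_2)\in B(0,t)$ for which none of the four points $z+(\pm v_1,\pm v_2)$ lies in $V$. This set is symmetric about both axes and fills at least half of the disc. The psf uses only values outside $V$, so $G\{f_u\}=G\{f\}$. This proves (a).

**Reduction to a fixed set.** The distribution of the data does not depend on $u$. Let $U$ be uniform on $B(0,1/20)$, and from now on let $E$ and $P$ refer to $U$. It suffices to prove that $E\,d_{KQ}(T,S_U)\ge c\Delta(S)$ for each fixed set $T$ of at most $N$ design points.

**Lemma 3.** *For every $z\in\Omega$, we have $E\,d(z,S_U)\ge c\{\rho(z)+d(z,S)\}$.*

*Proof.* For $s\in S$, we have $|\Phi_u(s)-s|\le\rho(s)/20\le\{\rho(z)+|z-s|\}/20$. Hence
$$|z-s|\le2|z-\Phi_u(s)|+\rho(z)/2.\tag{10}$$
In particular $d(z,S)\le2d(z,S_u)+\rho(z)/2$. It is therefore enough to show that $E\,d(z,S_U)\ge c\rho(z)$ when $\rho(z)>0$.

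Let $t=\theta\rho(z)$ with $\theta\le1/8$. By (10), $\Phi_U(s)\in B(z,2t)$ is possible only if $|z-s|\le\rho(z)$. In that case $\rho(s)\ge\rho(z)/2$. Since $\Phi_U(s)$ is uniform on a disc of radius $\gamma\rho(s)/20$, the event has probability at most $C\theta^2$. Integrating over $s$ and using (5),
$$E\,\ell\big(S_U\cap B(z,2t)\big)\le C\theta^2\rho(z).$$
On the event $d(z,S_U)\le t$, this length is at least $t/(2M)$. The event therefore has probability at most $C\theta$, which is at most $1/2$ for a small constant $\theta$. ∎

Define
$$X=\sum_{z\in T}E\,d(z,S_U),\qquad Y=E\int_{S_U}d(s,T)\,d\ell(s),\qquad \nu(s)=|T\cap B(s,\rho(s))| .$$
The next lemma is the central inequality. A set that comes close to most of the curves $S_u$ must have a large total distance from them.

**Lemma 4.** *We have*
$$\int_S\nu\,d\ell\le CX,\qquad Y\ge c\Big(\frac1n+\frac1{|T|}\Big),\qquad I^3\le CY^2(1+X).$$

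*Proof.* If $|s-z|\le\rho(s)$, then $|s-z|\le2\rho(z)$. By (5) and Lemma 3,
$$\int_S\nu\,d\ell\le4M\sum_{z\in T}\rho(z)\le CX.$$

The part of $S_u$ within $t$ of $T$ has length at most $C|T|t$, by (5). At most $Cn$ design points lie within $1/n$ of $S_u$, because the discs of radius $2/n$ around them overlap boundedly and each contains a length $c/n$ of $S_u$. For $t\le1/n$, the same part therefore also has length at most $Cnt$. Taking $t=c/|T|$ or $t=c/n$ leaves half of $S_u$ at distance more than $t$ from $T$. This proves the second bound.

For the third, fix $s\in S$ with $\rho(s)>0$, and put $t=\gamma\rho(s)/\{40\sqrt{1+\nu(s)}\}$. Only the $\nu(s)$ points of $T$ in $B(s,\rho(s))$ can be within $t$ of $\Phi_U(s)$. The probability that one of them is that close is at most $\nu(s)t^2/(\gamma\rho(s)/20)^2\le1/4$. Hence
$$Y\ge0.9\int_SE\,d(\Phi_U(s),T)\,d\ell(s)\ge c\int_S\frac{\rho}{\sqrt{1+\nu}}\,d\ell .$$
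Hölder's inequality with exponents $3/2$ and $3$ now gives
$$I^3\le\Big(\int_S\frac{\rho}{\sqrt{1+\nu}}\,d\ell\Big)^2\int_S(1+\nu)\,d\ell\le CY^2(1+X).\qquad∎$$

**Completion of the proof.** Put $R=X/|T|+Y$, so that $R\asymp E\,d_{KQ}(T,S_U)$. Lemma 4 gives $R\ge c/n$ and $|T|R\ge c$, and hence
$$I^3\le C|T|R^3.\tag{11}$$
Since $|T|\le N$, it follows that $R\ge c(IN^{-1/3}+1/N)$.

It remains to show that $\delta_n(S)\le CR$. Let $\delta=C_1R$ with $C_1$ a large constant. Then $\delta\ge1/n$. By Lemma 3 and Markov's inequality, at least half of the points $z\in T$ satisfy $\rho(z)+d(z,S)\le\delta$. If $\delta>1$ we are done, because $\delta_n(S)\le2M$.

Suppose that $\delta\le1$. For each of these points, $B(z,2\delta)$ contains a part of $S$ of length at least $\delta/M$, on which $\rho\le2\delta$. Each point of $S$ lies in at most $Cn^2\delta^2$ such discs. Therefore
$$|T|\le Cn^2\delta F(2\delta).$$
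With (11), this gives $I^3\le Cn^2\delta^4F(2\delta)$. By (4), $\delta_n(S)\le C\delta$. This proves (b). ∎

### S.4 Proof of Theorem 3.3

**(a)** For the upper bound, return $Q_\delta$ for the smallest grid value $\delta$ with $P_\delta\neq\emptyset$ and $J^3\le n\delta^3$. If there is none, return a single point. On $\mathcal E$, (8) gives $d_B(Q_\delta,S)\le C\delta$ for such a value. By (7), every grid value $\delta\ge A(In^{-1/3}+1/n)$ qualifies when $A$ is large. The loss on $\mathcal E$ is always at most $C$, so the bound follows as in Section S.2.

For the lower bound, fix $T$ and put $R=X/n+Y\asymp E\,d_B(T,S_U)$. Lemma 4 gives $R\ge c/n$, and then $I^3\le CnR^3$.

**(b)** For the upper bound, carry out Steps 1 and 2 with $\delta=\tau$. For each $k$, flag the design points of $B(z_k,b_k/4)$ that lie in the same row as $z_k$. Call the resulting set $T$, and return a single point if it is empty.

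Each $k$ contributes between $nb_k/4$ and $2nb_k$ points. On $\mathcal E$, Lemma 2 therefore gives $|T|\asymp n$. By Lemma 1, the first average in $d_\kappa$ is at most $C\sum_kb_k^2$.

If $s\in B(z_k,2b_k)$, then $B(s,3b_k)$ contains at least $nb_k/4$ points of $T$. This is at least $3b_k|T|/\kappa$ when $\kappa\ge\kappa_0(M)$. Thus $e_\kappa(s,T)\le3b_k$, and by (5) the second average is also at most $C\sum_kb_k^2$. The upper bound now follows from (7).

For the lower bound, fix $T$ and let $S'=\{s\in S:\nu(s)>\rho(s)|T|/\kappa\}$. By Lemma 4,
$$\int_{S'}\rho\,d\ell\le C\kappa X/|T|.\tag{12}$$

Take $s\in S\setminus S'$ with $\rho(s)>0$, and let $\theta\le1/2$. Let $H$ be the set of $p\in B(s,\gamma\rho(s)/20)$ with $e_\kappa(p,T)<\theta\rho(s)$. Each $p\in H$ is the center of a disc of some radius $t_p<\theta\rho(s)$ that contains at least $t_p|T|/\kappa$ points of $T$. These discs lie in $B(s,\rho(s))$.

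By the Vitali covering lemma, there is a disjoint subfamily, with radii $t_i$, whose fivefold enlargements cover $H$. Disjointness gives $\sum_it_i\le\kappa\nu(s)/|T|\le\rho(s)$. Hence
$$\mathrm{area}(H)\le25\pi\sum_it_i^2\le25\pi\theta\rho(s)^2.$$
For a small constant $\theta$, we get $P\{\Phi_U(s)\in H\}\le1/2$, and so $E\,e_\kappa(\Phi_U(s),T)\ge c\rho(s)$. Integrating over $S\setminus S'$ and adding (12),
$$\int_S\rho\,d\ell\le C\kappa\,E\,d_\kappa(T,S_U).\qquad∎$$

### S.5 Proof of Theorem 3.4

Let $W=B(z_0,a)$ and $\delta=\rho_0+\tau+n^{-1/2}$, so that $\delta\le C(\rho_0+n^{-1/2})$. We may assume that $\delta\le\min\{\eta,a/(40M)\}$, since otherwise the bound is trivial.

Flag the points of $P_\delta\cap B(z_0,3a/4)$. Membership of $z$ in $P_\delta$ depends only on observations within $(8M+1)\delta$ of $z$, so only data in $W$ are used. Also flag all design points of the fixed lattice $(\lceil n\delta\rceil/n)\mathbb Z^2$.

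The lattice has at most $\delta^{-2}$ points and makes the second average in (2) at most $C\delta$.

By (A1), $S\cap B(z_0,5a/8)$ has length at least $a/(8M)$. Each of its points has at least $cn^2\delta^2$ design points within $\delta$. By (5), each design point is within $\delta$ of a length of at most $2M\delta$. So at least $can^2\delta$ design points of $B(z_0,3a/4)$ lie within $\delta$ of $S$.

On $\mathcal E$, Lemma 1 shows that all of these points are flagged, and that every point of $P_\delta$ is within $C\delta$ of $S$. The first average in (2) is therefore at most
$$C\delta+\frac{\sqrt2\,\delta^{-2}}{can^2\delta}\le C\delta/a,$$
because $n^2\delta^4\ge1$. ∎
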